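# An Exact Expressivity Theorem for Resistive Networks with Real Diodes and Finite Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of resistors and diodes are candidates for self-learning analog hardware. They are known to be universal approximators when the diodes are ideal and the amplifier gains are unlimited. We remove both assumptions and determine exactly which functions can then be approximated. Suppose the diodes follow Shockley's law with thermal voltage $V_T$, and the $q$ inputs are amplified with gain $A$. We prove that networks of arbitrary size and topology approximate precisely the limits of the functions $V_T\log Y(e^{Ax_1/V_T},\dots,e^{Ax_q/V_T})$, where $Y$ is the admittance of a *linear* series–parallel circuit with $q$ frequency variables. With one input, the limits correspond to the positive-real functions of classical circuit synthesis. Equivalently, the attainable transfer curves are the $A$-Lipschitz functions convolved with an explicit thermal kernel. With $q$ inputs, an analytic criterion gives the least gain needed for any target and any accuracy, within a factor $q$. Deep resistive networks form a strictly smaller class, which we identify with norm-constrained softplus networks.

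## 1 Introduction

The energy cost of digital machine learning has renewed interest in circuits that compute by relaxing to a steady state. Resistive networks are a leading example. Their conductances can be trained with local rules such as equilibrium propagation (Scellier & Bengio, 2017; Kendall et al., 2020), and self-learning prototypes have been built (Dillavou et al., 2024). A basic question is which functions such hardware can represent.

Scellier & Mishra (2023) gave the first answer. They showed that a layered circuit, the deep resistive network (DRN), can approximate any ReLU neural network, and hence any continuous function. They also named the first two limitations of their result: the diodes are ideal switches, and the input amplifiers may have arbitrarily large gain. Van Waarde, Scellier & Nguyen (2026) recently characterized networks without amplifiers. When the monotone current–voltage characteristics may be chosen freely, these networks approximate exactly the continuous, monotone, shift-equivariant functions. Lipka-Bartosik et al. (2026) obtain universality from negative differential conductance. A designer, however, must work with given devices, and a junction diode turns on over a voltage range set by $V_T=k_BT/e$, about 26 mV at room temperature. DRNs with such diodes can now be simulated at scale (Osana et al., 2026), but we know of no characterization of what they compute.

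In this paper we give that characterization, with no restriction on size, depth, topology or element values. The answer is a correspondence between two different problems of circuit theory. After exponentiating the voltages, *nonlinear DC* synthesis with diodes has the same closure as *linear AC* synthesis with series–parallel circuits (Theorem 1). It follows that every such network computes a function that is holomorphic in a strip whose width depends only on $V_T/A$, and a converse holds (Theorem 2). We also determine the closure of the DRN architecture (Theorem 3). These results yield exact gain thresholds and sharp constants for concrete targets (Section 4).

Several ingredients are classical. Ideal diodes compute maxima and minima (see Stern, 1956), and it is folklore that exponential diodes compute their log-sum-exp versions. We suppress loading between stages by the layerwise scaling of Scellier & Mishra (2023). The link between positive-real functions and series–parallel circuits goes back to Brune (1931) and Bott & Duffin (1949); see also Cohen & Lewkowicz (2007). Analyticity is a known obstruction for shallow neural networks with bounded coefficients (see, e.g., Attali, 2026). The main new step is the upper bound on expressivity: an arbitrary network, with all its loading and feedback, never leaves the series–parallel class.

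## 2 Resistive Networks with Real Diodes

A *network of gain $A>0$* with input $x\in\mathbb R^q$ is a finite graph whose branches are two-terminal elements. Parallel branches are allowed. Some nodes are *terminals*. As in a DRN, each terminal is held at $+Ax_k$, at $-Ax_k$, or at an arbitrary constant potential, called a *bias*. Ground is a bias. The other nodes are *free*, and each is joined to some terminal by a path. The network implements the function that maps $x$ to the steady-state potential of a designated node. We consider one output, since several outputs can be produced by separate networks sharing the terminals.

We call a characteristic $i=\varphi(v)$ *thermal* if:

- $\varphi:\mathbb R\to\mathbb R$ is nonconstant and vanishes somewhere;
- $\varphi$ extends holomorphically to the strip $|\mathrm{Im}\,v|<\pi V_T$, with $\mathrm{Im}\,\varphi(v)\ge0$ whenever $\mathrm{Im}\,v>0$.

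Resistors are thermal. So is the Shockley diode
$$i=I_S\big(e^{v/(nV_T)}-1\big),\qquad I_S>0,\quad n\ge1 .$$
The class is stable under reversal, $\varphi(v)\mapsto-\varphi(-v)$, and under adding a battery in series, $\varphi(v)\mapsto\varphi(v-E)$. Series resistance and leakage are modeled by extra branches. Unless stated otherwise, "diode" means a Shockley diode with $n=1$.

A Taylor expansion at a real point shows that a thermal characteristic has $\varphi'>0$ on $\mathbb R$. The co-content, which is the sum over the branches of the primitives of their characteristics, is therefore strictly convex and coercive in the free potentials. Its minimizer is the unique steady state (Duffin, 1947; Millar, 1951).

The *series–parallel functions* form the smallest family of functions $(0,\infty)^q\to(0,\infty)$ that contains $1,s_1,\dots,s_q$ and is closed under sums, reciprocals and multiplication by positive constants. They are the admittances of series–parallel circuits made of resistors $c$, capacitors $cs_k$ and inductors $c/s_k$. A function of one variable is *positive-real* if it is holomorphic with positive real part on $\mathrm{Re}\,s>0$, and real for $s>0$.

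**Theorem 1 (Exact expressivity at finite gain).** *Let $A>0$, let $C\subset\mathbb R^q$ be nonempty and compact, and let $f:C\to\mathbb R$. The following are equivalent.*

*(a) $f$ is a uniform limit of functions implemented by networks of gain $A$ with thermal elements.*

*(b) The same holds with networks whose branches are all copies of a single diode.*

*(c) $f$ is a uniform limit of functions*
$$x\mapsto V_T\log Y\big(e^{Ax_1/V_T},\dots,e^{Ax_q/V_T}\big),\qquad Y\text{ series–parallel}.$$

*If $q=1$, they are also equivalent to each of the following.*

*(d) $f(x)=V_T\log Y(e^{Ax/V_T})$ on $C$ for some positive-real function $Y$.*

*(e) For some $A$-Lipschitz function $g:\mathbb R\to\mathbb R$,*
$$f(x)=\int_{\mathbb R}g(x-u)\,\frac{A}{2V_T}\,\mathrm{sech}^2\!\Big(\frac{Au}{V_T}\Big)\,du,\qquad x\in C .$$

The kernel in (e) is, up to sign and scale, the derivative of the Fermi–Dirac distribution. As $V_T\to0$ it tends to a point mass, and one recovers all $A$-Lipschitz functions. At positive temperature, this one convolution accounts for the entire loss of expressivity, however many diodes the signal passes through.

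## 3 Expressivity Through Series–Parallel Approximation

We first show that the series–parallel class is stable under a large family of means (Section 3.1). We then show that the steady state of any network can be reached by iterating such means (Section 3.2). Finally, we describe the class analytically (Section 3.3) and treat DRNs (Section 3.4). All proofs are in Appendix A.

### 3.1 Series–Parallel Functions

In Sections 3.1 and 3.2, we measure potentials in units of $V_T$ and write $t=Ax/V_T$. Let $\mathcal S$ be the set of locally uniform limits on $\mathbb R^q$ of the functions $\log Y(e^{t_1},\dots,e^{t_q})$, with $Y$ series–parallel. It is the smallest closed set that contains the constants and the $t_k$ and is stable under
$$F\mapsto -F,\qquad F\mapsto F+c,\qquad (F,G)\mapsto\log(e^F+e^G).\tag{1}$$

By a *Pick function* we mean a function $p$ that is holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and satisfies $\mathrm{Im}\,p\ge0$ on the upper half-plane. If $\varphi$ is thermal, then $\varphi(\log r)$ is a Pick function of $r$.

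We use Löwner's representation (Kubo & Ando, 1980; Schilling et al., 2012, Theorem 6.2). Every Pick function that is positive on $(0,\infty)$ has the form
$$p(r)=\int_{[0,1]}\frac{d\mu(\lambda)}{\lambda/r+1-\lambda}\tag{2}$$
for a finite positive measure $\mu$.

**Lemma 1 (Stability under means).** *If $p$ is a positive Pick function and $F,G\in\mathcal S$, then $F+\log p(e^{G-F})\in\mathcal S$. In particular, $\mathcal S$ is convex.*

### 3.2 Relaxation to the Steady State

Let $v$ be the vector of all node potentials. The net current into a free node $a$ is
$$J_a(v)=\sum_{e\ni a}\varphi_{e,a}(v_b-v_a).$$
Here $b$ is the other end of branch $e$, and $\varphi_{e,a}$ is its characteristic oriented towards $a$. The steady state $v^\star$ satisfies $J_a(v^\star)=0$ at every free node.

**Lemma 2 (Monotone relaxation).** *Fix a network and an input. For each $n$ and each free node $a$, let $T^n_a$ be a real function of the potentials of all nodes. Suppose that:*

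1. *$T_a^n$ is nondecreasing in each potential;*
2. *$T_a^n(v+c\mathbf 1)=T_a^n(v)+c$ for all $c\in\mathbb R$;*
3. *for some numbers $h_n>0$, we have $(T_a^n(v)-v_a)/h_n\to J_a(v)$ for every $v$.*

*Let $\epsilon>0$. For all large $n$, the simultaneous iteration $v_a\leftarrow T_a^n(v)$, with the terminals clamped, eventually stays within $\epsilon$ of $v^\star$, from any starting point.*

This is a finite-dimensional form of the principle that monotone, consistent schemes converge (Barles & Souganidis, 1991). It leaves us free to choose the scheme. We take an Euler step in the variables $e^{v_a}$. After a small regularization, this step is a sum of the means of Lemma 1. Every iterate then lies in $\mathcal S$, and so does the steady state.

### 3.3 An Analytic Description

We return to physical units. Let $\mathcal N_A$ be the set of locally uniform limits on $\mathbb R^q$ of functions implemented by networks of gain $A$ with thermal elements. Let $\mathcal H_A$ be the set of functions $f:\mathbb R^q\to\mathbb R$ that extend holomorphically to the tube $\max_k|\mathrm{Im}\,x_k|<\pi V_T/(2A)$ and satisfy $|\mathrm{Im}\,f|\le\pi V_T/2$ there.

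**Theorem 2 (Gain and analyticity).** *For every $q$ and $A$,*
$$\mathcal H_{A/q}\subseteq\mathcal N_A\subseteq\mathcal H_A .$$
*In particular, $\mathcal N_A=\mathcal H_A$ for $q=1$. For $q\ge3$, the second inclusion is strict.*

Let $A(f,\epsilon)$ be the infimum of the gains of networks that approximate $f$ on $C$ with uniform error less than $\epsilon$. Let $\alpha(f,\epsilon)$ be the infimum of the $A$ for which some member of $\mathcal H_A$ does so. The second quantity makes no reference to circuits, and Theorem 2 gives
$$\alpha(f,\epsilon)\le A(f,\epsilon)\le q\,\alpha(f,\epsilon).$$
Both are finite for continuous $f$, because every trigonometric polynomial lies in some $\mathcal H_A$. At any fixed gain, however, universality fails, and adding nodes does not restore it.

The last assertion of Theorem 2 shows that condition (c) cannot in general be replaced by analyticity. The counterexample comes from the admittance of a Wheatstone bridge.

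### 3.4 Deep Resistive Networks

In a DRN, the nodes are arranged in layers, and resistors join consecutive layers. The input layer consists of the terminals $\pm Ax_k$, and every layer but the last has a pair of opposite biases. Each unit may have a resistor to ground. Each hidden unit also has one diode to ground, in either orientation. We take all these diodes to be identical Shockley diodes.

A *softplus network of gain $A$* is a feedforward neural network with inputs $Ax_k$, activation $\sigma(u)=V_T\log(1+e^{u/V_T})$ and a linear output unit. The absolute values of the weights entering each unit must sum to at most $1$. Biases, width and depth are arbitrary, and skip connections are allowed.

**Theorem 3 (DRNs and softplus networks).** *At each gain $A$, the following families have the same locally uniform closure:*

*(a) the functions implemented by DRNs;*

*(b) the functions implemented by networks of resistors and diodes in which every diode has one end at a bias;*

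*(c) the functions computed by softplus networks.*

*For $q=1$, every $f$ in this closure satisfies $\int_{\mathbb R}|f''|\le2A$.*

This is the real-diode counterpart of the translation from ReLU networks to DRNs of Scellier & Mishra (2023), and it holds in both directions. In particular, the backward flow of signals in a DRN adds nothing to the closure. The last bound adapts a result of Neumayer et al. (2023) on norm-constrained ReLU networks.

## 4 Examples

We illustrate the theorems on three targets. Let $\beta=0.2801\ldots$ be Bernstein's constant. It equals the infimum of $\sup_{x\in\mathbb R}\big||x|-g(x)\big|$ over entire functions $g$ of exponential type at most $1$ (see Lubinsky, 2007).

**Corollary 4.** *Let $q=1$ and $C=[-1,1]$.*

*(i) There is no finite gain at which networks approximate $x^2$ to arbitrary accuracy.*

*(ii) Let $V_0,\omega>0$. Networks of gain $A$ approximate $V_0\sin\omega x$ to arbitrary accuracy if and only if*
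$$A\ \ge\ \frac{\pi\omega V_T}{2\,\mathrm{arsinh}\big(\pi V_T/(2V_0)\big)} .$$
*There is no finite gain at which DRNs do so.*

*(iii) For the ReLU function $x_+=\max(0,x)$,*
$$A(x_+,\epsilon)\sim\frac{\pi\beta}{4}\,\frac{V_T}{\epsilon\log(V_T/\epsilon)}\qquad(\epsilon\to0).$$

For $V_0=1$ V and $\omega=1\ \mathrm V^{-1}$, the threshold in (ii) is about $1.0003$ at room temperature. Thus diodes placed between free nodes achieve, at almost unit gain, what grounded diodes cannot achieve at any fixed gain. Part (iii) gives the cost of emulating a single ideal rectifier with any number of real diodes.

## 5 Discussion

We have determined the expressivity of resistive networks with Shockley diodes and finite gain. When size is unrestricted, resistors, batteries and all other thermal elements add nothing to copies of a single diode. The placement of the diodes does matter, since grounding them all reduces the class to softplus networks. Distributing the gain over layerwise bidirectional amplifiers does not take a network outside $\mathcal N_A$, where $A$ is the total gain (Appendix B).

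Several limitations remain. First, the results concern closures. We do not bound the number of elements or the size of the biases, and we do not claim that training finds the networks we construct. Second, the model is noiseless and takes the characteristics to be exactly thermal. It does not cover three-terminal transistors or amplifiers in general feedback loops. Third, for $q\ge2$ our exact description is by generators. We do not know whether $\mathcal N_A=\mathcal H_A$ for $q=2$, nor the best factor that can replace $q$ in Theorem 2.

## Appendix A: Proofs

We prove the two lemmas, then the equivalence of (a), (b) and (c) in Theorem 1. Next we prove Theorem 2 and deduce (d) and (e). We end with Theorem 3 and Corollary 4. Until Section A.7, potentials are in units of $V_T$ and $t=Ax/V_T$. We use three elementary facts.

**(F1)** Consider a family of functions that are 1-Lipschitz for $\|\cdot\|_\infty$. Its locally uniform closure contains every function that the family approximates on all finite sets. By the Arzelà–Ascoli theorem, its uniform limits on $C$ are the restrictions of members of that closure. The operations (1) preserve the Lipschitz bound, so this applies to $\mathcal S$.

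**(F2)** Let $G_\lambda\in\mathcal S$ for $\lambda\in[0,1]^m$, with $G_\lambda(t)$ continuous in $\lambda$. If $\mu$ is a nonzero finite positive measure, then $\log\int e^{G_\lambda}d\mu\in\mathcal S$. For finitely supported $\mu$ this follows from (1). The general case follows by weak approximation of $\mu$ and (F1).

**(F3)** If every characteristic vanishes at $0$, all steady-state potentials lie between the least and the greatest terminal potential. Indeed, truncating them to this interval does not increase the co-content.

### A.1 Proof of Lemma 1

By (2),
$$e^{F}p(e^{G-F})=\int_{[0,1]}\frac{d\mu(\lambda)}{\lambda e^{-G}+(1-\lambda)e^{-F}}.\tag{3}$$
The logarithm of the integrand lies in $\mathcal S$ by (1), so (F2) applies. Taking $p(r)=r^\theta$ with $0\le\theta\le1$ gives $(1-\theta)F+\theta G\in\mathcal S$. ∎

### A.2 Proof of Lemma 2

At $v^\star$, the Jacobian of $J$ with respect to the free potentials is $-L$, where $L$ is the Dirichlet Laplacian with the positive weights $\varphi'$. Every free node is connected to a terminal, so $L$ is invertible. Let $w$ solve $Lw=\mathbf 1$, and extend $w$ by zero to the terminals. Then
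$$J_a(v^\star\pm\delta w)=\mp\delta+o(\delta).$$
Fix $\delta>0$ so small that $\delta\|w\|_\infty\le\epsilon$ and that $z^\pm=v^\star\pm\delta w$ satisfy $J_a(z^+)<-\delta/2$ and $J_a(z^-)>\delta/2$ for all free $a$. By assumption 3, for all large $n$,
$$T^n_a(z^+)\le z_a^+-h_n\delta/2,\qquad T^n_a(z^-)\ge z_a^-+h_n\delta/2 .$$

Suppose an iterate satisfies $v\le z^++m\mathbf 1$ with $m\ge0$. Assumptions 1 and 2 give $T_a^n(v)\le z_a^++m-h_n\delta/2$. At the terminals, $v=z^+$. So the next iterate satisfies the same bound with $m$ replaced by $\max(0,m-h_n\delta/2)$. After finitely many steps, $v\le z^+$ holds and continues to hold. Symmetrically, $v\ge z^-$ eventually. ∎

### A.3 Proof of Theorem 1: Equivalence of (a), (b) and (c)

By (F1), it suffices to prove two statements. Every network function lies in $\mathcal S$, and every member of $\mathcal S$ is a limit of networks of identical diodes.

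**Every network function lies in $\mathcal S$.** Let $d_a$ be the number of branches at the free node $a$, and let $p_{e,a}(r)=\varphi_{e,a}(\log r)$. This is an increasing Pick function. Choose $h_n>0$ with $h_n\to0$, so small that $1/d_a+h_np_{e,a}(1/n)>0$ for all $e$ and $a$. Then
$$p^n_{e,a}(r):=\frac1{d_a}+h_n\,p_{e,a}\Big(r+\frac1n\Big)$$
is a positive Pick function. Define
$$T_a^n(v):=\log\sum_{e\ni a}e^{v_a}\,p^n_{e,a}(e^{v_b-v_a})
=v_a+\log\Big(1+h_n\sum_{e\ni a}p_{e,a}\big(e^{v_b-v_a}+\tfrac1n\big)\Big).$$
By (3), each term in the first expression is nondecreasing in $v_a$ and $v_b$. This gives assumption 1 of Lemma 2. Assumptions 2 and 3 follow from the second expression.

Start the iteration with all free potentials equal to $0$. As functions of $t$, the initial potentials, including those of the terminals, lie in $\mathcal S$. By Lemma 1 and (1), so do all iterates. Given finitely many inputs and $\epsilon>0$, Lemma 2 provides an $n$, and then a number of steps, for which the iterate is within $\epsilon$ of the steady state at all these inputs. By (F1), every steady-state potential lies in $\mathcal S$. In particular, it is 1-Lipschitz.

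**Identical diodes suffice.** For $0<\theta<1$, define the gates
$$M_\theta^\pm(F,G)=\pm\log\big(\theta e^{\pm F}+(1-\theta)e^{\pm G}\big).$$
Let $\mathcal M$ be the set of functions computed by finite binary trees of such gates, with rational $\theta$, whose leaves are constants or $\pm t_k$.

The closure of $\mathcal M$ is stable under the gates for all real $\theta\in(0,1)$. It is stable under negation, which exchanges $M^+$ and $M^-$. It is stable under adding constants, because $M^\pm_\theta(F,\mp c)\to F\pm\log\theta$ as $c\to\infty$. Since $\log(e^F+e^G)=M^+_{1/2}(F,G)+\log2$, it contains $\mathcal S$.

It remains to realize a tree. Make each leaf a terminal and each gate a free node. Let $m$ be a common denominator of the parameters $\theta$, and let $N$ be a large integer. Consider a gate $a$ at distance $\ell$ from the root. Join it to its children $b$ and $c$ by $N^\ell m\theta$ and $N^\ell m(1-\theta)$ parallel diodes, respectively. These conduct towards $a$ for $M^+$, and away from $a$ for $M^-$.

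For a fixed input, (F3) bounds the potentials independently of $N$. The current law at $a$, divided by $N^\ell mI_S$, therefore reads
$$\theta e^{\pm(v_b-v_a)}+(1-\theta)e^{\pm(v_c-v_a)}-1=O(1/N),$$
where the right side accounts for the current to the parent. Every limit point of the potentials as $N\to\infty$ thus satisfies $v_a=M_\theta^\pm(v_b,v_c)$ at every gate. Hence the potential of the root converges pointwise to the function computed by the tree. By (F1), the convergence is locally uniform. ∎

### A.4 Proof of Theorem 2

In the present units, $\mathcal N_A=\mathcal S$ by Section A.3. The classes $\mathcal H_A$ and $\mathcal H_{A/q}$ consist of the real functions that extend holomorphically, with $|\mathrm{Im}\,F|\le\pi/2$, to the tubes of half-width $\pi/2$ and $q\pi/2$, respectively.

**The inclusion $\mathcal S\subseteq\mathcal H_A$.** On the tube of half-width $\pi/2$, each $e^{t_k}$ has positive real part. Sums, reciprocals and positive multiples preserve this property. So $\log Y(e^t)\in\mathcal H_A$ for every series–parallel $Y$.

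Suppose such functions $F_n$ converge to $F$ on $\mathbb R^q$. The functions $\tanh(F_n/2)$ map the tube into the unit disc. By Montel's theorem, and because a holomorphic function on the tube is determined by its values on $\mathbb R^q$, they converge locally uniformly on the tube. The limit has modulus less than $1$ at real points, hence everywhere. So $F\in\mathcal H_A$. The argument also shows that the derivatives of $F_n$ converge to those of $F$.

**The inclusion $\mathcal H_{A/q}\subseteq\mathcal S$.** Let $F\in\mathcal H_{A/q}$. The substitution $z_k=\tanh(t_k/(2q))$ maps its tube onto the unit polydisc. There, $\mathrm{Re}\,e^F$ is nonnegative and harmonic in each variable. Such a function is the integral of the product Poisson kernel against a finite positive measure on the torus (Rudin, 1969, Section 2.1). For real $z=\tanh(\tau/2)$, the Poisson kernel equals
$$\frac{1-z^2}{1-2z\cos\vartheta+z^2}=\frac1{\lambda e^{\tau}+(1-\lambda)e^{-\tau}},\qquad\lambda=\frac{1-\cos\vartheta}2 .$$
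Consequently, there is a finite positive measure $\mu$ such that, for real $t$,
$$e^{F(t)}=\int_{[0,1]^q}\exp\Big(\frac1q\sum_{k=1}^qG_{\lambda_k}(t_k)\Big)d\mu(\lambda),\qquad
G_\lambda(u):=-q\log\big(\lambda e^{u/q}+(1-\lambda)e^{-u/q}\big).\tag{4}$$

If $q=1$, then $G_\lambda\in\mathcal S$ by (1), and (F2) gives $F\in\mathcal S$.

Now let $q$ be arbitrary. For $|\mathrm{Im}\,u|<\pi/2$, both $e^{u/q}$ and $e^{-u/q}$ lie in the convex sector $|\arg|<\pi/(2q)$. Hence $G_\lambda$ is holomorphic on this strip, with $|\mathrm{Im}\,G_\lambda|<\pi/2$. By the case $q=1$, the function $t\mapsto G_\lambda(t_k)$ lies in $\mathcal S$. By convexity (Lemma 1), so does the average in (4). Then (F2) gives $F\in\mathcal S$.

**Strictness for $q\ge3$.** We first prove an inequality for series–parallel functions, by an induction in the style of Burkholder (1984).

Every series–parallel function can be written as a formula in the operations $Y_1+Y_2$ and $(1/Y_1+1/Y_2)^{-1}$, with leaves $c$, $cs_k$ and $c/s_k$. Define the *weight* of a leaf as the derivative of $\log Y$ with respect to the logarithm of the value of that leaf. The weights are positive and sum to $1$. Let $P(t)$ be the total weight, at $s=e^t$, of the leaves of the form $cs_3$. We claim that
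$$P(t')^2\le\tfrac32P(t)\qquad\text{whenever }\|t'-t\|_\infty\le\log\tfrac43.\tag{5}$$

Fix such $t$ and $t'$. For every formula, the ratio $r=Y(e^{t'})/Y(e^t)$ lies in $[3/4,4/3]$. Let
$$B(r)=\tfrac32\,(9-4r-4/r).$$
On this interval, $1\le B\le3/2$ and $B(1/r)=B(r)$. Moreover, $r^2B(r)$ is concave there, since its second derivative is $27-36r$. We show by induction on the formula that $P(t')^2\le B(r)P(t)$.

For a leaf, $P$ is identically $0$ or $1$, so the inequality holds. For a sum, let $\theta_i=Y_i(e^t)/Y(e^t)$. Then
$$r=\sum_i\theta_ir_i,\qquad P(t)=\sum_i\theta_iP_i(t),\qquad P(t')=\frac1r\sum_i\theta_ir_iP_i(t').$$
The induction hypothesis, the Cauchy–Schwarz inequality and concavity give
$$P(t')^2\le\frac1{r^2}\Big(\sum_i\theta_ir_i^2B(r_i)\Big)\Big(\sum_i\theta_iP_i(t)\Big)\le B(r)P(t).$$
For the other operation, the same computation applies with $\theta_i=Y(e^t)/Y_i(e^t)$ and with $r,r_i$ replaced by their reciprocals. This proves (5).

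Now consider the admittance of a symmetric Wheatstone bridge,
$$W(s)=\frac{s_1+s_2}2-\frac{(s_1-s_2)^2}{2(s_1+s_2+2s_3)} .$$
With $u=(s_1-s_2)/(s_1+s_2+2s_3)$, we have
$$W=\tfrac12s_1|1-u|^2+\tfrac12s_2|1+u|^2+s_3|u|^2,\qquad \frac{\partial W}{\partial s_3}=u^2 .$$
The first identity shows that $\mathrm{Re}\,W>0$ when all $\mathrm{Re}\,s_k>0$. So $F(t)=\log W(e^t)$ lies in $\mathcal H_A$. The second shows that, for real $t$, $\partial_3F(t)=0$ exactly when $t_1=t_2$.

Suppose $F$ were a limit of functions $F_n=\log Y_n(e^t)$ with $Y_n$ series–parallel. Let $Q_n$ be the total weight of the leaves of $Y_n$ that are not of the form $cs_1$, $cs_2$ or $cs_3$. Then
$$\sum_{k\le3}\partial_kF_n\le1-Q_n,\qquad|\partial_3F_n-P_n|\le Q_n .$$
Since $W$ is homogeneous of degree one, $\sum_{k\le3}\partial_kF=1$. The derivatives converge, so $Q_n\to0$ and $P_n\to\partial_3F$ pointwise. Thus $\partial_3F$ satisfies (5). Taking $t=0$ and a nearby $t'$ with $t_1'\ne t_2'$ gives a contradiction. ∎

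### A.5 Proof of Theorem 1: Conditions (d) and (e)

Let $q=1$, so that $\mathcal S=\mathcal H_A$. By the maximum principle, every $F\in\mathcal H_A$ satisfies $|\mathrm{Im}\,F|<\pi/2$ on the open strip. Hence $F\in\mathcal H_A$ if and only if $Y(s)=e^{F(\log s)}$ is positive-real. This gives (d).

For (e), we use the Poisson kernel of the upper edge of the strip $|y|<\pi/2$,
$$K(t,y)=\frac{\cos y}{2\pi(\cosh t-\sin y)} .$$
The imaginary parts of members of $\mathcal H_A$ are exactly the harmonic functions on the strip that are odd in $y$ and bounded by $\pi/2$. These are exactly the functions
$$\frac\pi2\int_{\mathbb R}\xi(u)\big[K(t-u,y)-K(t-u,-y)\big]du,\qquad\|\xi\|_\infty\le1 .$$
Differentiating at $y=0$ and using the Cauchy–Riemann equations gives
$$F'(t)=\frac12\int_{\mathbb R}\xi(u)\,\mathrm{sech}^2(t-u)\,du .$$
The imaginary part determines $F$ up to an arbitrary real constant. So $\mathcal H_A$ is the set of convolutions of 1-Lipschitz functions with $\frac12\mathrm{sech}^2$. In physical units, this is (e). ∎

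### A.6 Proof of Theorem 3

Let $\mathcal P$ be the closure of family (c). It is the smallest closed convex set that contains the constants and the $t_k$ and is stable under negation, under adding constants, and under $F\mapsto\sigma(F)=\log(1+e^F)$. Family (a) is contained in family (b).

**Family (b) lies in $\mathcal P$.** Let $h_n=h\to0$. To define $T^n_a(v)$, start from
$$u=v_a+h\sum_bg_{ab}(v_b-v_a),$$
where $g_{ab}$ are the conductances of the resistors at $a$. For small $h$, this is a convex combination of potentials.

Next, go through the diodes at $a$ one by one. If a diode has saturation current $I$ and its other end is $b$, replace $u$ by $M^\pm_{1-hI}(u,v_b)$. Use the sign $+$ if it conducts towards $a$, and $-$ otherwise. This changes $u$ by
$$\pm hI\big(e^{\pm(v_b-u)}-1\big)+O(h^2),$$
which is, to first order, $h$ times the current that the diode delivers to $a$. Let $T_a^n(v)$ be the final value of $u$.

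These maps satisfy the three assumptions of Lemma 2. During the iteration, each diode's $v_b$ is a constant, so each diode step has the form $u\mapsto\pm\sigma(\pm u+c)+c'$. Starting from zero free potentials, all iterates therefore lie in $\mathcal P$. As in Section A.3, so does the steady state.

**Members of $\mathcal P$ are limits of DRNs.** At first, let each diode have its own saturation current. For $c>0$, let $\rho_c^\pm(u)$ be the unique solution $v$ of
$$u-v\pm c\,(e^{\mp v}-1)=0 .$$
Define a *cascade* to be a layered feedforward model of the following kind. Each hidden unit applies some $\rho_c^\pm$ to a convex combination of the previous layer and a constant. The output is such a convex combination, and the input layer consists of the $\pm t_k$.

Given a cascade, write its constants as convex combinations of two large opposite biases. Build a DRN whose conductances are the convex weights and whose saturation currents are the numbers $c$. Multiply the conductances entering layer $\ell$, and the saturation currents in that layer, by $\gamma^\ell$. By (F3), the current law in layer $\ell$, divided by $\gamma^\ell$, is the cascade equation up to $O(\gamma)$. Letting $\gamma\to0$ shows, as in Section A.3, that the cascade is a limit of DRNs.

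Let $\mathcal D$ be the closure of the cascades. It contains the constants and the $t_k$. It is stable under each $\rho_c^\pm$, and under negation because $-\rho_c^+(u)=\rho_c^-(-u)$. As $c\to0$, $\rho_c^\pm$ tends to the identity. Two cascades can therefore be padded to equal depth with arbitrarily small error, so $\mathcal D$ is convex. It is stable under adding constants, since $(1-\theta)F+\theta\cdot(c/\theta)\to F+c$ as $\theta\to0$.

Finally, $v=\rho^+_{1/N}(u+1/N)$ solves $v=u+e^{-v}/N$. Hence $v>u$ and
$$e^v-e^u=\frac1N+O(N^{-2}),$$
uniformly for $u$ bounded below. Applying this map $N$ times and letting $N\to\infty$ yields $\log(1+e^u)$. So $\mathcal D$ is stable under $\sigma$, and $\mathcal P\subseteq\mathcal D$.

To make the diodes identical, perturb the saturation currents into rational multiples of $I_S$. The steady state depends continuously on them. Rescale all branch currents by a common factor, so that hidden unit $j$ has saturation current $m_jI_S$ with $m_j$ a positive integer. Put $m_j=1$ for the terminals and the output. Replace hidden unit $j$ by $m_j$ copies with one diode each. Replace each conductance $g_{jk}$ by conductances $g_{jk}/(m_jm_k)$ between all pairs of copies. Giving each copy the potential of the original satisfies the current law, so the output is unchanged.

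**The bound on $f''$.** For $g:\mathbb R\to\mathbb R$, let $\nu(g)$ be the total variation of $g$ after setting $g(\pm\infty)=0$. This is a seminorm, and it is lower semicontinuous under pointwise convergence. For $\lambda>0$, let $n_g(\lambda)$ be the number of components of $\{g>\lambda\}$ plus the number of components of $\{g<-\lambda\}$. The coarea formula gives
$$\nu(g)\le2\int_0^\infty n_g(\lambda)\,d\lambda,$$
with equality for continuous $g$.

Let $F$ be smooth and $g_c=F'\,\mathbf 1_{\{F>c\}}$. On each component of $\{F'>\lambda\}$ or $\{F'<-\lambda\}$, the function $F$ is monotone. The set $\{F>c\}$ therefore meets that component in at most one interval. It follows that $n_{g_c}\le n_{F'}$, and so $\nu(g_c)\le\nu(F')$. Now
$$(\sigma\circ F)'=\int_{\mathbb R} g_c\,\sigma''(c)\,dc,$$
and $\sigma''$ is a probability density. Hence $\nu((\sigma\circ F)')\le\nu(F')$.

The bound $\nu(F')\le2$ holds for constants and for $F(t)=t$. It is preserved by all the operations that generate $\mathcal P$. It passes to limits, because derivatives converge (Section A.4). Thus $\int|F''|\le2$, which in physical units reads $\int|f''|\le2A$. ∎

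### A.7 Proof of Corollary 4

We use physical units and put $M=\pi V_T/2$. Then $\mathcal H_A$ is defined by the bound $|\mathrm{Im}\,f|\le M$ on the strip $|\mathrm{Im}\,x|<M/A$.

**(i) and (ii).** By the identity theorem, a real entire function agrees on $[-1,1]$ with a member of $\mathcal H_A$ only if the two coincide on the whole strip. The imaginary part of $x^2$ is unbounded on every strip, which proves (i). For $V_0\sin\omega x$, the supremum of the imaginary part is $V_0\sinh(\omega M/A)$. Requiring this to be at most $M$ gives the threshold. The second derivative of the sine is not integrable on $\mathbb R$, so Theorem 3 excludes DRNs.

**(iii), upper bound.** Since $x_+=(x+|x|)/2$, the least uniform error on $\mathbb R$ in approximating $x_+$ by entire functions of exponential type at most $\tau$ is $\beta/(2\tau)$.

Fix $\eta>0$ and put $c=(1+\eta)\beta/2$. Choose an entire function $g$ of type at most $1$, real on $\mathbb R$, with $\sup_{\mathbb R}|g-x_+|<c$. For real $x_0$, the function
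$$z\mapsto\frac{g(z)-g(x_0)}{z-x_0+i}$$
has type at most $1$ in the upper half-plane and is bounded by $1+2c$ on $\mathbb R$. By the Phragmén–Lindelöf theorem (Boas, 1954, Theorem 6.2.4), it is bounded by $(1+2c)e^{\mathrm{Im}\,z}$ in that half-plane. Evaluating at $z=x_0+iy$ and using symmetry gives
$$|\mathrm{Im}\,g(x_0+iy)|\le K_\eta e^{(1+\eta)|y|},$$
with $K_\eta$ independent of $x_0$ and $y$.

Let $\tau=c/\epsilon$. The function $g(\tau x)/\tau$ approximates $x_+$ with error less than $\epsilon$. For small $\epsilon$, it lies in $\mathcal H_A=\mathcal N_A$ for
$$A=\frac{(1+\eta)\tau M}{\log(\tau M/K_\eta)}\sim(1+\eta)^2\,\frac\beta2\,\frac{M}{\epsilon\log(M/\epsilon)} .$$

**(iii), lower bound.** Fix $\tau>0$. Suppose that, along a sequence $\epsilon\to0$, there are networks with error less than $\epsilon$ and gain at most $\tau M/(\epsilon\log(M/\epsilon))$. We show that $\tau\ge\beta/2$.

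Let $f$ be the function of such a network. Put $G(z)=f(\epsilon z)/\epsilon$ and $D=\tau^{-1}\log(M/\epsilon)$. By Theorem 2, $G$ is holomorphic on $|\mathrm{Im}\,z|<D$, with $|\mathrm{Im}\,G|\le e^{\tau D}$. The gradient estimate for harmonic functions gives $|G'|\le2e^{\tau D}$ on $|\mathrm{Im}\,z|\le D-1$. Also, $|G(x)-x_+|\le1$ for real $|x|\le1/\epsilon$.

On the rectangle $|\mathrm{Re}\,z|\le1/\epsilon$, $0\le\mathrm{Im}\,z\le D-1$, consider the subharmonic function
$$\psi(z)=\log\frac{|G(z)|}{2|z+i|}.$$
It is at most $0$ on the bottom edge. Throughout the rectangle, it is at most $\Lambda:=\log(1+De^{\tau D})=(\tau+o(1))D$. Since $2\cos1>1$, the maximum principle yields
$$\psi(x+iy)\le\frac{\Lambda y}{D-1}+2\Lambda\,\frac{\cos(y/D)\cosh(x/D)}{\cosh\big(1/(\epsilon D)\big)} .$$
As $\epsilon\to0$, the right side tends to $\tau y$ locally uniformly.

By symmetry and Montel's theorem, a subsequence of the functions $G$ converges to an entire function bounded by $2(1+|z|)e^{\tau|\mathrm{Im}\,z|}$. This limit has type at most $\tau$ and is within $1$ of $x_+$ on $\mathbb R$. Hence $\beta/(2\tau)\le1$. Together with the upper bound, in which $\eta$ is arbitrary, this proves (iii). ∎

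## Appendix B: Bidirectional Amplifiers

Kendall et al. (2020) propose to distribute the gain across layers, and Osana et al. (2026) allow independent voltage and current gains. Such a circuit consists of stages $0,\dots,L$ made of thermal elements and biases. The inputs $\pm A_0x_k$ belong to stage $0$, and the output to stage $L$. Stages $\ell-1$ and $\ell$ are connected only through amplifiers. Each of these imposes
$$v_{\rm right}=a_\ell\,v_{\rm left},\qquad i_{\rm left}=b_\ell\,i_{\rm right},$$
where $a_\ell\ge1$, $b_\ell>0$, and both currents are measured from left to right.

Multiply the potentials in stage $\ell$ by $\alpha_\ell=a_{\ell+1}\cdots a_L$, and its currents by $\kappa_\ell=b_1\cdots b_\ell$. Every amplifier then becomes a wire. A characteristic $\varphi$ in stage $\ell$ becomes $\kappa_\ell\,\varphi(v/\alpha_\ell)$, which is thermal because $\alpha_\ell\ge1$. The output is unchanged, and the inputs become $\pm Ax_k$ with $A=A_0a_1\cdots a_L$.

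The circuit therefore implements a member of $\mathcal N_A$. All the lower bounds on the gain of general networks, including those of Corollary 4, apply to the product of the layerwise voltage gains.
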